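\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\sg}[1]{\lfloor #1\rceil}

\begin{document}

\title{On the divergence of classical solutions of nonholonomic systems with square-root oscillating feedback laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known family of oscillating feedback laws with square-root amplitudes stabilizes the sampled solutions of driftless systems with degree of nonholonomy~2. We ask whether its gain and frequencies can always be tuned so that the classical solutions also converge for all small periods $\varepsilon$. They cannot. For a five-dimensional chained system, every gain, and every pair of distinct integer frequency multipliers, the classical solutions from an open set adherent to the origin diverge exponentially once $\varepsilon$ is small. The exponent is an explicit multiple of $\ln(1/\varepsilon)$, up to a bounded term. This happens even when the Lie bracket system is linear and asymptotically stable. If the brackets are excited one at a time, with small gain and period, then all classical solutions near the origin converge exponentially. In particular, dimension five is minimal. For the ten-dimensional Brockett integrator with multipliers $1,\dots,6$ and square-root amplitudes, we prove that the overshoot is unbounded as $\varepsilon\to0$.
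\end{abstract}

\section{INTRODUCTION}

Let $f_1,\dots,f_m$ be smooth vector fields in a domain $D\subset\mathbb R^n$ containing the origin, and let the system
\begin{equation}\label{sys}
\dot x=\sum_{k=1}^m u_kf_k(x),\qquad u\in\mathbb R^m,\quad m<n,
\end{equation}
satisfy the rank condition with Lie brackets of length two. If the vectors $f_k(0)$ are independent, no regular time-invariant feedback stabilizes the origin~\cite{Bro83}, but time-periodic stabilizers exist~\cite{Cor92}. Exponential convergence can be achieved by homogeneous laws that are smooth outside the origin~\cite{MM97,MPS99}.

The controllers of~\cite{Zu16,GZ23,GZ24,GHZ26} are particularly simple. In the version of~\cite{GZ23}, each bracket is generated by its own pair of sinusoids, with amplitude $\sqrt{|a_I(x)|}$ for a smooth function $a_I$. These amplitudes fail to be Lipschitz on whole hypersurfaces, and convergence is proved for sampled solutions. Zuyev and Grushkovskaya~\cite{ZG25} passed to classical solutions under two kinds of hypotheses: a Lyapunov function decreases along the Lie bracket system, and the Chen--Fliess remainder is dominated by this decrease. Their simulations of a ten-dimensional Brockett integrator show little difference between the two notions of solution. Both implementations also work in experiments with a unicycle~\cite{ZGE26}.

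For smooth vector fields, highly oscillatory systems follow their Lie bracket systems~\cite{KJ87,DSEJ13}, and exponential stability transfers under further assumptions~\cite{WGE24}. Nonsmooth versions are known in extremum seeking~\cite{SK14,GZE18}, where regularity is lost at the minimizer. One might therefore expect the remainder hypothesis of~\cite{ZG25} to be removable, at least for a small gain and well-chosen frequencies.

We show that it is not. The oscillation that generates one bracket sweeps the state across the singular hypersurface of another. The state can be captured there and driven along the hypersurface at a speed that is unbounded as the period tends to zero. To our knowledge, this effect has not been described before.

Section~\ref{main} contains three results. Theorem~\ref{T1} gives a system that is unstable at small periods for every gain and all distinct integer frequency multipliers. Theorem~\ref{T2} proves local exponential convergence for small gains and periods, with no remainder hypothesis, when the brackets are excited one at a time. Theorem~\ref{T3} describes a faster, resonant sliding motion. Section~\ref{case} finds this motion in the example of~\cite{ZG25}, and Section~\ref{concl} lists open questions.

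\section{CLOSED-LOOP ANALYSIS}\label{main}

For $I=(ij)$, put $f^I=[f_i,f_j]=\frac{\partial f_j}{\partial x}f_i-\frac{\partial f_i}{\partial x}f_j$. Let $S$ be a set of $n-m$ index pairs such that
\begin{equation}\label{rank}
F(x)=\big(f_1(x),\dots,f_m(x),(f^I(x))_{I\in S}\big)\quad\text{is invertible in }D.
\end{equation}
Define $v^0(x)\in\mathbb R^m$ and $a(x)=(a_I(x))_{I\in S}$ by $(v^0,a)^\top=-F^{-1}(x)x$, and write $\sg{w}^\alpha=|w|^\alpha\operatorname{sign}w$. We study the feedback
\begin{equation}\label{fb}
u=v^0(x)+\gamma\sum_{I=(ij)\in S}\Big(|a_I(x)|^\alpha\phi^I_i(t)\,e_i+\sg{a_I(x)}^\alpha\phi^I_j(t)\,e_j\Big),
\end{equation}
where $\gamma>0$, the $e_k$ are coordinate vectors, and
\begin{equation}\label{sin}
\phi^I_i=\sqrt{2\varkappa_I\omega}\cos\varkappa_I\omega t,\qquad
\phi^I_j=\sqrt{2\varkappa_I\omega}\sin\varkappa_I\omega t,\qquad \omega=2\pi/\varepsilon,
\end{equation}
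with distinct positive integers $\varkappa_I$. Unless stated otherwise, $\alpha=1/2$. This is the controller of~\cite[Theorem~2]{ZG25} for $V=\frac12\|x\|^2$.

A \emph{classical solution} is a maximal $C^1$ solution of~\eqref{sys},~\eqref{fb}; it need not be unique. In a \emph{sampled solution}, the argument $x$ of~\eqref{fb} is frozen at $x(j\varepsilon)$ on each interval $[j\varepsilon,(j+1)\varepsilon)$. The \emph{Lie bracket system} is $\dot x=\bar g(x)$, where
\[
\bar g=\sum_k v^0_kf_k+\gamma^2\sum_{I=(ij)\in S}\Big(a_If^I+\tfrac12(L_{f_i}a_I)f_j-\tfrac12(L_{f_j}a_I)f_i\Big).
\]
The $I$-th summand is the smooth extension of $[\,|a_I|^{1/2}f_i,\sg{a_I}^{1/2}f_j]$ across $\{a_I=0\}$. The function $W$ of~\cite{ZG25} equals $L_{\bar g}V$.

The growth rate below involves the constant
\[
c(\nu)=\frac{\nu\cot\pi\nu}{1-4\nu^2}\quad\text{for }\nu\in(0,1)\setminus\{\tfrac12\},\qquad c(\tfrac12)=\frac\pi4 .
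\]
The value at $\frac12$ is twice the limit of the fraction. The product formulas for sine and cosine give
\begin{equation}\label{cbound}
\pi c(\nu)\ge\prod_{k\ge1}\frac{1-\nu^2/(k+\frac12)^2}{1-\nu^2/k^2}>1 .
\end{equation}
We begin with a scalar oscillation that grazes the singularity of the square root.

\begin{lemma}\label{L}
Fix positive integers $q<\ell$ and $K>0$. Put $c=c(q/\ell)$,
\[
h(w,\tau)=|w|^{1/2}\cos q\tau+\sg w^{1/2}\sin q\tau,\qquad w_Y(\tau)=Y+1+\sin\ell\tau .
\]
For $Y\in\mathbb R$ and $\mu>0$, let $w\in C[0,2\pi]$ satisfy
\[
\Big|w(\tau)-w_Y(\tau)-\mu\int_0^\tau h(w(s),s)\,ds\Big|\le K\mu^2,\qquad \tau\in[0,2\pi],
\]
and set
\[
A=\frac q\mu\int_0^{2\pi}|w|^{1/2}\cos q\tau\,d\tau,\qquad B=\frac q\mu\int_0^{2\pi}h(w,\tau)\,d\tau .
\]
Then, as $(Y,\mu)\to0$, uniformly in $w$:
\begin{itemize}
\item[a)] $A=-c\ln\dfrac1{|Y|+\mu}+O(1)$ and $B=O(\mu^{-1/2})$;
\item[b)] $B\to0$ if $Y/\mu\to+\infty$, and $B\to2\pi c$ if $Y/\mu\to-\infty$.
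\end{itemize}
\end{lemma}

\begin{proof}
Put $d=|Y|+\mu$, $\nu=q/\ell$, $k_\pm=\cos q\tau\pm\sin q\tau$, and $\eta_Y(\tau)=\int_0^\tau h(w_Y(s),s)\,ds$. Since $h$ is H\"older continuous in $w$ with exponent $1/2$, the function $w$ is bounded and
\[
w=w_Y+\mu\eta,\qquad \eta=\eta_Y+O(\sqrt\mu)=\eta_0+O(\sqrt d).
\]
Functions of period $2\pi/\ell$ are orthogonal to $\cos q\tau$ and $\sin q\tau$. We may therefore subtract from the integrands of $A$ and $B$ their values at $w_Y$. This already gives $B=O(\mu^{-1/2})$.

The minima of $w_Y$ lie at $\tau_j=(2\pi j-\pi/2)/\ell$, $j=1,\dots,\ell$. Near $\tau_j$ we use the variable $\sigma=\sqrt2\sin(\ell(\tau-\tau_j)/2)$, $|\sigma|\le\frac12$, in which
\[
w_Y=Y+\sigma^2,\qquad d\tau=\tfrac{\sqrt2}{\ell}\big(1+O(\sigma^2)\big)\,d\sigma .
\]
Outside these zones, $w$ and $w_Y$ are bounded away from zero.

\emph{Step 1: the values $\eta_0(\tau_j)$.} If $m_j$ is the midpoint of $[\tau_j,\tau_{j+1}]$, then
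\[
\eta_0(\tau_{j+1})-\eta_0(\tau_j)=\sqrt2\,k_+(m_j)\int_{-\pi/\ell}^{\pi/\ell}\cos\frac{\ell s}2\cos qs\,ds
=\frac{4\sqrt2\cos\pi\nu}{\ell(1-4\nu^2)}\,k_+(m_j),
\]
and $k_-(\tau_{j+1})-k_-(\tau_j)=-2\sin(\pi\nu)\,k_+(m_j)$. Hence
\[
\eta_0(\tau_j)=\mathrm{const}-\frac{2\sqrt2}q\,\frac{\nu\cot\pi\nu}{1-4\nu^2}\,k_-(\tau_j).
\]
At $\nu=\frac12$ these fractions stand for their limits. We have $\sum_je^{\mathrm iq\tau_j}=0$. Also $\sum_je^{2\mathrm iq\tau_j}=0$ unless $\ell=2q$, in which case each term equals $-\mathrm i$. In both cases,
\begin{equation}\label{sums}
\sum_j\eta_0(\tau_j)k_-(\tau_j)=2\sum_j\eta_0(\tau_j)\cos q\tau_j=-\frac{2\sqrt2\,\ell c}{q}.
\end{equation}

\emph{Step 2: the integral $A$.} The integrand $\mu^{-1}(|w|^{1/2}-|w_Y|^{1/2})\cos q\tau$ of $A/q$ is both $O(\mu^{-1/2})$ and $O(|w_Y|^{-1/2})$. We use the first bound if $|Y|\le\mu$ and the second otherwise. For fixed $L$, the region $|\sigma|\le L\sqrt d$ then contributes $O(1)$.

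If $L$ is large and $L\sqrt d\le|\sigma|\le\frac12$, then $w$ and $w_Y$ equal $\sigma^2+O(d)$ and exceed $\sigma^2/2$. There the integrand is
\[
\frac{\eta\cos q\tau}{\sqrt w+\sqrt{w_Y}}=\frac{\eta_0(\tau_j)\cos q\tau_j}{2|\sigma|}+O\big(1+d|\sigma|^{-3}\big).
\]
Integration gives $A=\frac{q}{\sqrt2\ell}\ln\frac1d\sum_j\eta_0(\tau_j)\cos q\tau_j+O(1)$. By~\eqref{sums}, this completes a).

\emph{Step 3: the integral $B$.} By homogeneity, for $w\ne0$ and all $s$,
\[
|h(w+s,\tau)-h(w,\tau)-s\,\partial_wh(w,\tau)|\le C|s|^{5/4}|w|^{-3/4}.
\]
The integrals of $|w_Y|^{-3/4}$ and $|w_Y|^{-1/2}$ are $O(|Y|^{-1/4})$ and $O(\ln(1/|Y|))$, respectively. Thus, if $|Y|/\mu\to\infty$,
\begin{equation}\label{B}
\frac Bq=\int_{w_Y>0}\frac{k_+\eta_Y}{2\sqrt{w_Y}}\,d\tau-\int_{w_Y<0}\frac{k_-\eta_Y}{2\sqrt{|w_Y|}}\,d\tau+o(1).
\end{equation}

Let $\Phi,\Psi$ be integrable functions that are even and $2\pi/\ell$-periodic in $\theta=\tau+\pi/(2\ell)$. We claim that
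\begin{equation}\label{zero}
\int_0^{2\pi}\Phi k_+\Big(\int_0^\tau\Psi k_+\,ds\Big)d\tau=0 .
\end{equation}
If $\ell=2q$, then $k_+=\sqrt2\sin q\theta$, so the integrand is $2\pi$-periodic and odd in $\theta$. If $\ell\ne2q$, it suffices by density in $L^1$ to take $\Phi=\cos j\ell\theta$ and $\Psi=\cos j'\ell\theta$ with $j,j'\ge0$. For $j=j'$ the integral is $\frac12(\int_0^{2\pi}\Psi k_+)^2=0$. For $j\ne j'$ the frequencies $|j\ell\pm q|$ are nonzero and differ from $|j'\ell\pm q|$. This proves~\eqref{zero}.

For $Y>0$, formulas~\eqref{B} and~\eqref{zero} give $B\to0$. For $Y<0$, the set $\{w_Y<0\}$ contributes $O(|Y|)$ to $\eta_Y$. By~\eqref{zero}, the first integral in~\eqref{B} is then $O(|Y|\ln(1/|Y|))$. Since $\int_{\sigma^2<|Y|}(|Y|-\sigma^2)^{-1/2}d\sigma=\pi$, the second integral tends to
\[
\frac\pi{\sqrt2\,\ell}\sum_j\eta_0(\tau_j)k_-(\tau_j)=-\frac{2\pi c}q .
\]
This proves b).
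\end{proof}

Our main result concerns the system
\begin{equation}\label{five}
\dot x_k=u_k\ \ (k=1,2,3),\qquad \dot x_4=(x_1+x_2)u_1,\qquad \dot x_5=(x_1+x_3)u_1,
\end{equation}
with $S=\{(12),(13)\}$. Subtracting $x_1^2/2$ from $x_4$ and $x_5$ brings it to the chained form with two chains.

\begin{theorem}\label{T1}
Apply the feedback~\eqref{fb},~\eqref{sin} with $\alpha=1/2$ to system~\eqref{five}. Let $\gamma>0$ and the positive integers $\varkappa_{(12)}\ne\varkappa_{(13)}$ be arbitrary. Denote by $\nu$ the ratio of the smaller multiplier to the larger, and put
\[
\lambda_\varepsilon=\frac{\gamma^2c(\nu)}{4\pi}\ln\frac1\varepsilon .
\]
\begin{itemize}
\item[i)] If $\varepsilon<\min\{1,\gamma^{-2}\}$, all sampled solutions tend to zero exponentially.
\item[ii)] If $\gamma<1$, the Lie bracket system is globally asymptotically stable. If $\gamma^2=\frac12$, it is linear and $W(x)\le-\frac14\|x\|^2$ in $\mathbb R^5$.
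\item[iii)] There are $C,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, some open set $\Omega_\varepsilon\subset\{x_1<0\}$ with $0\in\overline{\Omega_\varepsilon}$ has the following property. Every classical solution with $x(0)\in\Omega_\varepsilon$ satisfies
\[
\tfrac12e^{(\lambda_\varepsilon-C)t}\le\frac{x_1(t)}{x_1(0)}\le2e^{(\lambda_\varepsilon+C)t}\qquad\text{for all }t\ge0 .
\]
In particular, the origin is unstable for all sufficiently small $\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
By symmetry we may assume $q=\varkappa_{(12)}<\ell=\varkappa_{(13)}$. Here $f^{(12)}=-e_4$, $f^{(13)}=-e_5$, and $v^0=-y$ with $y=(x_1,x_2,x_3)$. In this proof we write $r=-x_1$ and
\[
a=a_{(12)}=x_4-x_1(x_1+x_2),\qquad b=a_{(13)}=x_5-x_1(x_1+x_3).
\]
Then $\dot a=r(u_1+u_2)$ and $\dot b=r(u_1+u_3)$.

Over one period, a sampled solution maps $y$ to $(1-\varepsilon)y$ and $(a,b)$ to
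\[
(1-\varepsilon\gamma^2)(a,b)+O\big(\|y\|^2+\|y\|\sqrt{|a|+|b|}\big).
\]
Young's inequality gives i). The Lie bracket system reads
\[
\dot x_1=-(1-\gamma^2)x_1,\quad \dot x_k=-x_k-\tfrac{\gamma^2}2x_1,\quad
\dot x_{k+2}=-\gamma^2x_{k+2}+(2\gamma^2-1)x_1(x_1+x_k)
\]
for $k=2,3$. Its triangular form and the bound $2|x_1x_k|\le x_1^2+x_k^2$ give ii).

For iii), put $\tau=\omega t$, $\delta=\omega^{-1/4}$, and $\gamma_k=\gamma\sqrt{2k}$, so that $\varepsilon=2\pi\delta^4$. With primes denoting $d/d\tau$, the closed-loop system is
\begin{equation}\label{loop}
\begin{aligned}
x_1'&=-\delta^4x_1+\delta^2\big(\gamma_q|a|^{1/2}\cos q\tau+\gamma_\ell|b|^{1/2}\cos\ell\tau\big),\\
x_2'&=-\delta^4x_2+\delta^2\gamma_q\sg a^{1/2}\sin q\tau,\qquad a'=r(x_1'+x_2'),\\
x_3'&=-\delta^4x_3+\delta^2\gamma_\ell\sg b^{1/2}\sin\ell\tau,\qquad\ b'=r(x_1'+x_3').
\end{aligned}
\end{equation}
It is invariant under the dilations $(y,a,b)\mapsto(\rho y,\rho^2a,\rho^2b)$, $\rho>0$. Define
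\[
\xi_1=x_1+x_2-\frac ar,\quad \xi_2=x_3,\quad \xi_3=b+\frac{r^2}2,\quad
R=\frac{\gamma_\ell\,r|b|^{1/2}}\ell,\quad Y=\frac a{\delta^2R}-1 .
\]
Let $\vartheta=\min\{1/4,\gamma^2/20\}$. For a constant $M$ chosen below, set
\[
\Omega_\varepsilon=\big\{r>0,\ |\xi_1|<\vartheta r,\ |\xi_2|<\vartheta r,\ |\xi_3|<\vartheta r^2,\ |Y|<M\delta\big\}.
\]
The functions $r,\xi_1,\xi_2,\xi_3,a$ are coordinates on $\{r>0\}$. Hence $\Omega_\varepsilon$ is open and nonempty. It is dilation invariant, so its closure contains the origin. We show that every solution starting in $\Omega_\varepsilon$ returns to it at $\tau=2\pi$.

\emph{Increments over a period.} By dilation we may assume $r(0)=1$. Then $b_0=b(0)\in(-\frac34,-\frac14)$. From now on $R$ and $Y$ denote initial values, and $\Delta$ denotes the increment over $[0,2\pi]$. We take $\delta\le1/M$, which makes the constants in~\eqref{w}--\eqref{dxi} independent of $M$.

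On $[0,2\pi]$ the state changes by $O(\delta^2)$. Thus $a=O(\delta^2)$ and $b$ stays away from zero. Integrating~\eqref{loop}, we find
\[
r=1-\delta^2R\sin\ell\tau+O(\delta^3),\qquad b=b_0+\delta^2R(\sin\ell\tau+\cos\ell\tau-1)+O(\delta^3).
\]
Consequently,
\[
\gamma_\ell\int_0^{2\pi}r|b|^{1/2}\cos\ell\tau\,d\tau=-\frac{\pi\ell R^2}{2|b_0|}\delta^2+O(\delta^3)=-\pi\gamma^2\delta^2+O(\delta^3).
\]
The function $w=a/(\delta^2R)$ satisfies $w(0)=Y+1$ and
\begin{equation}\label{w}
w'=\ell\cos\ell\tau+\mu h(w,\tau)+O(\delta^2),\qquad \mu=\delta\gamma_q/\sqrt R .
\end{equation}
Since $\mu$ is comparable to $\delta$, Lemma~\ref{L} applies. In its notation,~\eqref{loop} yields
\begin{equation}\label{dra}
\Delta r=-2\gamma^2\delta^4A+O(\delta^4),\qquad
\Delta a=\delta^4\big(2\gamma^2B-\pi\gamma^2-2\pi\xi_1(0)+O(\delta)\big).
\end{equation}
Moreover, $\xi_1'=ar'/r^2=O(\delta^4)$. Both $\xi_2'=x_3'$ and $\xi_3'=rx_3'$ equal $-\delta^2\ell R\sin\ell\tau+O(\delta^4)$. Therefore
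\begin{equation}\label{dxi}
\Delta\xi_k=O(\delta^4),\qquad k=1,2,3 .
\end{equation}

\emph{Capture.} By Lemma~\ref{L}a), the increments of $r$, $b$ and $R$ are $O(\delta^4\ln(1/\delta))$. Hence
\[
\Delta Y=\frac{\delta^2}R\big(2\gamma^2B-\pi\gamma^2-2\pi\xi_1(0)+O(\delta)\big)=O(\delta^{3/2}).
\]
We have $2\pi c>2$ by~\eqref{cbound}. By Lemma~\ref{L}b), we can fix $M$ so that, for all small $\delta$,
\[
B<1\ \text{ if }\ M\delta/2\le Y<M\delta,\qquad B>1.9\ \text{ if }\ -M\delta<Y\le-M\delta/2 .
\]
Since $2\pi|\xi_1(0)|<0.32\gamma^2$, we get $\Delta Y<0$ in the first case and $\Delta Y>0$ in the second. As $\Delta Y=o(\delta)$, the inequality $|Y|<M\delta$ is preserved.

\emph{Growth.} With $M$ fixed, $|Y|+\mu$ is comparable to $\delta$. Lemma~\ref{L}a) and~\eqref{dra} give
\[
\Delta r=2\gamma^2c\,\delta^4\ln(1/\delta)+O(\delta^4)=\varepsilon\lambda_\varepsilon+O(\varepsilon).
\]
Because $\lambda_\varepsilon\to\infty$, estimate~\eqref{dxi} implies
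\[
|\xi_k(2\pi)|<\vartheta\,r(2\pi)<\vartheta\,r(2\pi)^2,\qquad k=1,2,3,
\]
for small $\varepsilon$. So the solution returns to $\Omega_\varepsilon$.

By induction, each period multiplies $r$ by $\exp(\varepsilon\lambda_\varepsilon+O(\varepsilon))$. Within a period, $r$ changes by a factor $1+O(\sqrt\varepsilon)$. This proves iii).
\end{proof}

\emph{Remark.} Theorem~\ref{T1} does not contradict~\cite{ZG25}. For $\gamma^2=\frac12$, conditions i), ii) and iv) of~\cite[Theorem~1]{ZG25} hold, while the $C^2$ assumption and the remainder bound fail. Appending independent three-dimensional Brockett integrators to~\eqref{five} gives an unstable example for every value of $n-m\ge2$, because the feedback splits into blocks.

The capture needs two brackets to be active at once. We therefore separate them in time, replacing~\eqref{sin} by
\begin{equation}\label{seq}
\phi^I_k(t)=\varepsilon^{-1/2}\psi^I_k(t/\varepsilon),\qquad
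\int_0^1\psi^I_k=0,\qquad \int_0^1\psi^I_j(s)\int_0^s\psi^I_i(s')\,ds'\,ds=1,
\end{equation}
for $I=(ij)$ and $k\in\{i,j\}$. Here the $\psi^I_k$ are continuous and $1$-periodic. On $[0,1]$ they vanish outside an interval $T_I$, and the intervals $T_I$ have disjoint interiors. If $n=m+1$, the original signals~\eqref{sin} are of this form with $T_I=[0,1]$.

\begin{theorem}\label{T2}
Let system~\eqref{sys} satisfy~\eqref{rank}, and apply the feedback~\eqref{fb},~\eqref{seq} with $\alpha=1/2$. There is a $\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0]$ there are $C,\rho_0,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$, every classical solution with $\|x(0)\|\le\rho_0$ satisfies
\[
\|x(t)\|\le C\|x(0)\|^{1/2}e^{-\gamma^2t/4}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
The feedback is invariant under linear changes of coordinates, so we may assume that $F(0)$ is the identity. Write $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$. Then $v^0=-y+O(\|x\|^2)$ and $a=-z+O(\|x\|^2)$. Thus $(y,a)$ are local coordinates, $L_{f_k}a(0)=0$, and $L_{f^I}a(0)=-e_I$.

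We use the standard homogeneous rescaling (cf.~\cite{MM97}). Take a small $\rho>0$ with $\rho^2\ge\|y(0)\|^2+\|a(0)\|$, and replace $(y,a,u)$ by $(y/\rho,a/\rho^2,u/\rho)$. The feedback keeps its form. On bounded sets,
\[
v^0=-y+O(\rho),\qquad f_k=(e_k,\Lambda_ky)+O(\rho),\qquad f^I=(0,-e_I)+O(\rho),
\]
with constant matrices $\Lambda_k$. The estimate for $f_k$ holds in $C^2$. All constants below are independent of $\rho$, $\varepsilon$, and $\gamma\le\frac12$.

On $[0,\varepsilon]$ the rescaled state $X=(y,a)$ stays within $O(\sqrt\varepsilon)$ of $X^0=(y^0,a^0)$. Hence $u$ differs by $O(\varepsilon^{-1/4})$ from its oscillating part with amplitudes frozen at $X^0$. This changes the double integrals in the Chen--Fliess expansion of~\eqref{sys} by $O(\varepsilon^{5/4})$. That expansion requires smoothness of the $f_k$ only, and~\eqref{seq} gives
\begin{equation}\label{CF}
X(\varepsilon)=X^0+\sum_kU_kf_k(X^0)+\varepsilon\gamma^2\sum_Ia^0_If^I(X^0)+O(\varepsilon^{5/4}),\qquad U=\int_0^\varepsilon u\,dt .
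\end{equation}

It remains to estimate $U$. Put $\beta=\|y^0\|+\sqrt\varepsilon+\rho$. Along the solution, $v^0$ and $L_{f_k}a_I$ are $O(\beta)$. For $t\in\varepsilon T_I$ only the pair $I$ oscillates, so
\[
|\dot a_I|\le C\beta\big(\beta+\varepsilon^{-1/2}|a_I|^{1/2}\big).
\]
Thus $\frac d{dt}\sg{a_I}^{1/2}=O(\beta/\sqrt\varepsilon)$ wherever $|a_I|^{1/2}\ge\sqrt\varepsilon\,\beta$. It follows that both $|a_I|^{1/2}$ and $\sg{a_I}^{1/2}$ vary by $O(\sqrt\varepsilon\,\beta)$ on $\varepsilon T_I$. Since the signals have zero mean,
\[
U=-\varepsilon y^0+\varepsilon\,O\big(\gamma\|y^0\|+\sqrt\varepsilon+\rho\big).
\]

If $\gamma_0\le\frac12$ is small enough,~\eqref{CF} now yields, for some $C_1\ge1$,
\[
\begin{aligned}
\|y(\varepsilon)\|^2&\le(1-\varepsilon/2)\|y^0\|^2+C\varepsilon(\rho+\varepsilon^{1/4}),\\
\|a(\varepsilon)\|&\le(1-\varepsilon\gamma^2)\|a^0\|+C_1\varepsilon\|y^0\|^2+C\varepsilon(\rho+\varepsilon^{1/4}).
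\end{aligned}
\]
In the original scale, $E=\|a\|+4C_1\|y\|^2$ therefore satisfies
\[
E(\varepsilon)\le(1-\varepsilon\gamma^2)E(0)+C\varepsilon\rho^2(\rho+\varepsilon^{1/4}),\qquad \max_{[0,\varepsilon]}E\le C\rho^2 .
\]
Let $\rho^2$ decrease to $E(0)$; this also covers $E(0)=0$. For small $E(0)$ and $\varepsilon$ we obtain $E(\varepsilon)\le(1-\varepsilon\gamma^2/2)E(0)$. Iteration completes the proof, since $C^{-1}\|x\|^2\le E\le C\|x\|$ near the origin.
\end{proof}

Condition~\eqref{rank} with $n-m\ge2$ forces $m\ge3$. Hence Theorem~\ref{T2} covers the unmodified feedback whenever $n\le4$, and the dimension in Theorem~\ref{T1} is the smallest possible.

Resonances between the multipliers can produce a much faster sliding motion. We return to~\eqref{sin} and allow any $\alpha\in(0,1)$. In the time $\tau=\omega t$, the closed-loop system is
\[
x'=\omega^{-1}\sum_kv^0_kf_k+\omega^{-1/2}\sum_{J\in S}X_J(x,\tau),
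\]
where, for $J=(kl)$,
\[
X_J=\gamma\sqrt{2\varkappa_J}\big(|a_J|^\alpha\cos(\varkappa_J\tau)f_k+\sg{a_J}^\alpha\sin(\varkappa_J\tau)f_l\big).
\]
Fix $I=(ij)$ and put $P(x,\tau)=\sum_{J\ne I}\int_0^\tau\nabla a_I(x)X_J(x,s)\,ds$. For $Y+\min_\tau P(x,\tau)>0$, define
\[
G(x,Y)=\frac{\gamma\sqrt{2\varkappa_I}}{2\pi}\int_0^{2\pi}(Y+P)^\alpha\big(\cos(\varkappa_I\tau)f_i+\sin(\varkappa_I\tau)f_j\big)d\tau,\qquad N=\nabla a_I\,G .
\]
The next result is a discrete-time analogue of Tikhonov's theorem on singular perturbations.

\begin{theorem}\label{T3}
Let $\mathcal U\subset D$ be open, with $a_J\ne0$ in $\mathcal U$ for all $J\ne I$. Suppose that $Y_*\in C^1(\mathcal U)$ satisfies
\begin{equation}\label{root}
Y_*(x)+\min_\tau P(x,\tau)>0,\qquad N(x,Y_*(x))=0,\qquad \partial_YN(x,Y_*(x))<0 .
\end{equation}
Let $\bar x:[0,T]\to\mathcal U$ solve $d\bar x/ds=G(\bar x,Y_*(\bar x))$. Let $x^\varepsilon$ be classical solutions of~\eqref{sys},~\eqref{fb},~\eqref{sin} such that $x^\varepsilon(0)\to\bar x(0)$ and $\sqrt\omega\,a_I(x^\varepsilon(0))\to Y_*(\bar x(0))$ as $\varepsilon\to0$. Then
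\[
x^\varepsilon\big(\omega^{-(1-\alpha)/2}s\big)\to\bar x(s)\quad\text{uniformly in }s\in[0,T].
\]
For small $\varepsilon$, none of the functions $a_J$, $J\in S$, vanishes along these arcs.
\end{theorem}

\begin{proof}
Let $\mathcal K\subset\mathcal U$ be a compact neighborhood of the curve $\bar x$. Consider a period that starts at $x^0\in\mathcal K$, with $Y=\sqrt\omega\,a_I(x^0)$ close to $Y_*(x^0)$. During this period $x-x^0=O(\omega^{-1/2})$, and so $X_I=O(\omega^{-\alpha/2})$. Therefore
\[
\sqrt\omega\,a_I(x(\tau))=Y+P(x^0,\tau)+O(\omega^{-\alpha/2})>0 .
\]
The fields $X_J$ with $J\ne I$ are smooth in $\mathcal U$ and have zero mean in $\tau$. Together with the $v^0$ term, they contribute $O(\omega^{-1})$ to $\Delta x$. With $Z=Y-Y_*(x)$, we obtain, uniformly,
\[
\Delta x=2\pi\omega^{-(1+\alpha)/2}\big(G(x^0,Y)+o(1)\big),\qquad
\Delta Z=2\pi\omega^{-\alpha/2}\big(N(x^0,Y)+o(1)\big).
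\]

By~\eqref{root}, $ZN\le-c_0Z^2$ on $\mathcal K$ for small $Z$ and some $c_0>0$. Hence, for each small fixed $\eta>0$, the bound $|Z|\le\eta$ is preserved once $\varepsilon$ is small. Thus $Z\to0$ uniformly at the times $j\varepsilon$, as long as $x^\varepsilon(j\varepsilon)$ remains in $\mathcal K$.

These points therefore form an Euler scheme for the $C^1$ field $G(x,Y_*(x))$, with step $\varepsilon\omega^{(1-\alpha)/2}$ and an error $o(1)$ in the field. By the discrete Gr\"onwall inequality, the scheme stays in $\mathcal K$ and converges to $\bar x$. Between consecutive times $j\varepsilon$ the solution moves by $O(\omega^{-1/2})$.
\end{proof}

\section{CASE STUDY}\label{case}

The example of~\cite[Section~3]{ZG25} is the Brockett integrator
\begin{equation}\label{ten}
\dot y=u,\qquad \dot z_{ij}=y_iu_j-y_ju_i\quad(1\le i<j\le4),\qquad x=(y,z)\in\mathbb R^4\times\mathbb R^6 .
\end{equation}
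Here $v^0=-y$ and $a_{ij}=-z_{ij}/2$. The pairs $(12),(13),(14),(23),(24),(34)$ have multipliers $1,\dots,6$, in this order. The controller of~\cite{ZG25} with exponent $p\ge1$ is~\eqref{fb},~\eqref{sin} with $\alpha=p-\frac12$, up to a constant factor in the gain. Let $1\le p<\frac32$, so that $\frac12\le\alpha<1$.

We apply Theorem~\ref{T3} to $I=(14)$. Since $\dot a_{14}=\frac12(y_4u_1-y_1u_4)$,
\[
\begin{aligned}
P={}&\frac{\gamma y_4}2\Big(\sqrt2\,|a_{12}|^\alpha\sin\tau+|a_{13}|^\alpha\sin2\tau\Big)\\
&-\frac{\gamma y_1}2\Big(\sqrt{\tfrac25}\,\sg{a_{24}}^\alpha(1-\cos5\tau)+\sqrt{\tfrac13}\,\sg{a_{34}}^\alpha(1-\cos6\tau)\Big).
\end{aligned}
\]
Put $\zeta=y_1+\mathrm iy_4$, $\Gamma=\int_0^{2\pi}(Y+P)^\alpha e^{3\mathrm i\tau}d\tau$, and $c_1=\gamma\sqrt6/(2\pi)$. Then
\[
G=c_1\big(\operatorname{Re}\Gamma\,f_1+\operatorname{Im}\Gamma\,f_4\big),\qquad N=-\tfrac{c_1}2\operatorname{Im}(\bar\zeta\,\Gamma).
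\]

First take $P=P_0=-\sin\tau-\sin2\tau$. The integrals of $P_0^ke^{3\mathrm i\tau}$ for $k=0,1,2,3$ are $0$, $0$, $-\pi$, and $-\mathrm i\pi/2$. For $Y>2$, the binomial series gives the convergent expansion
\[
\Gamma_0(Y)=\frac{\pi\alpha(1-\alpha)}2\,Y^{\alpha-2}\Big(1-\mathrm i\,\frac{2-\alpha}{6Y}+O(Y^{-2})\Big).
\]
So we can fix a large $Y_0$ at which $\operatorname{Im}\Gamma_0<0$ and $\frac d{dY}\arg\Gamma_0>0$.

Choose $\zeta=\Gamma_0(Y_0)$, $y_2=y_3=0$, $a_{14}=0$, and $a_{23}=1$. Since $y_4<0$, there are nonzero $a_{12},a_{13}$ for which $P=P_0$ when $a_{24}=a_{34}=0$. At $Y=Y_0$ we then have $N=0$, $\partial_YN<0$, and $\bar\zeta\Gamma>0$. This simple zero persists when $a_{24}$ and $a_{34}$ are given small nonzero values. We obtain a point $(y^*,z^*)$, at which only $a_{14}$ vanishes among the $a_J$, and a root $Y^*$ satisfying~\eqref{root}. At this root $\Gamma$ is a positive multiple of $\zeta$. Since $\sum_ky_kf_k=(y,0)$, it follows that $G=\kappa\,(y^*,0)$ with $\kappa>0$.

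At the point $(ry^*,\rho z^*)$, with $r,\rho>0$, the function $P$ is multiplied by $r\rho^\alpha$. Hence~\eqref{root} holds there with the root $r\rho^\alpha Y^*$, and $G=\kappa(r\rho^\alpha)^\alpha(y^*,0)$. For fixed $\rho$, the implicit function theorem extends this root to a neighborhood of any compact segment of the ray $r>0$. The sliding motion follows the ray according to
\[
dr/ds=\kappa\rho^{\alpha^2}r^\alpha ,
\]
so $r\to\infty$, however small $\rho$ and $r(0)$ are. We start from $(r(0)y^*,\rho z^*)$ with $a_{14}$ reset to $r(0)\rho^\alpha Y^*/\sqrt\omega$. Theorem~\ref{T3} then gives the following statement.

\begin{corollary}\label{C}
Consider~\eqref{ten} with the above controller, $1\le p<\frac32$, and any $\gamma>0$. For any $0<\rho_1<\rho_2$ there are $T,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, some classical solution satisfies
\[
\|x(0)\|<\rho_1,\qquad \big\|x\big(T\varepsilon^{(3-2p)/4}\big)\big\|>\rho_2 .
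\]
\end{corollary}

Up to that time, these solutions stay in the region where the closed-loop system is analytic. The effect is thus not caused by nonuniqueness. Sampled solutions move by only $o(1)$ in the same time.

The bound $p<\frac32$ is sharp. For $p\ge\frac32$ the amplitudes are locally Lipschitz, so the displacement per period is $O(\varepsilon)$ on compact sets. A fixed distance then cannot be covered in a time that tends to zero.

\section{CONCLUSIONS AND FUTURE WORK}\label{concl}

For the square-root feedback generated by $V=\frac12\|x\|^2$, the number of simultaneously excited brackets is decisive. With one bracket at a time, small gains and periods give local exponential convergence of all classical solutions. With two, there is a system that is unstable at small periods for every gain and every pair of distinct integer multipliers.

We have not estimated the threshold $\varepsilon_0$ in Theorem~\ref{T1}, and the logarithmic rate suggests that it may be very small. Corollary~\ref{C} rules out stability estimates for~\eqref{ten} that are uniform in $\varepsilon$, but it does not decide asymptotic stability at a fixed small $\varepsilon$. That question remains open. So does the behavior of classical solutions under the higher-order controllers of~\cite{GZ24,GHZ26}, whose amplitudes contain higher roots.

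\begin{thebibliography}{99}
\bibitem{Bro83} R.~W. Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, 181--191.
\bibitem{Cor92} J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, \emph{Math. Control Signals Systems} 5 (1992), 295--312.
\bibitem{DSEJ13} H.-B. D\"urr, M.~S. Stankovi\'c, C. Ebenbauer, K.~H. Johansson, Lie bracket approximation of extremum seeking systems, \emph{Automatica} 49 (2013), 1538--1552.
\bibitem{GHZ26} V. Grushkovskaya, M. Hrani\v ckov\'a, A. Zuyev, Hyperexponential stabilization of nonholonomic systems by oscillating controls, arXiv:2611.15324.
\bibitem{GZ23} V. Grushkovskaya, A. Zuyev, Motion planning and stabilization of nonholonomic systems using gradient flow approximations, \emph{Nonlinear Dynamics} 111 (2023), 21647--21671.
\bibitem{GZ24} V. Grushkovskaya, A. Zuyev, Design of stabilizing feedback controllers for high-order nonholonomic systems, \emph{IEEE Control Systems Letters} 8 (2024), 988--993.
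\bibitem{GZE18} V. Grushkovskaya, A. Zuyev, C. Ebenbauer, On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties, \emph{Automatica} 94 (2018), 151--160.
\bibitem{KJ87} J. Kurzweil, J. Jarn\'ik, Limit processes in ordinary differential equations, \emph{Z. Angew. Math. Phys.} 38 (1987), 241--256.
\bibitem{MM97} R.~T. M'Closkey, R.~M. Murray, Exponential stabilization of driftless nonlinear control systems using homogeneous feedback, \emph{IEEE Trans. Automat. Control} 42 (1997), 614--628.
\bibitem{MPS99} P. Morin, J.-B. Pomet, C. Samson, Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop, \emph{SIAM J. Control Optim.} 38 (1999), 22--49.
\bibitem{SK14} A. Scheinker, M. Krsti\'c, Non-$C^2$ Lie bracket averaging for nonsmooth extremum seekers, \emph{J. Dyn. Syst. Meas. Control} 136 (2014), 011010.
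\bibitem{WGE24} M. Weber, B. Gharesifard, C. Ebenbauer, Inferring global exponential stability properties using Lie-bracket approximations, arXiv:2409.03871.
\bibitem{Zu16} A. Zuyev, Exponential stabilization of nonholonomic systems by means of oscillating controls, \emph{SIAM J. Control Optim.} 54 (2016), 1678--1696.
\bibitem{ZG25} A. Zuyev, V. Grushkovskaya, On classical solutions in the stabilization problem for nonholonomic control systems with time-varying feedback laws, \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025, 7507--7512; arXiv:2503.18006.
\bibitem{ZGE26} A. Zuyev, V. Grushkovskaya, S. Eisner, Implementation of time-varying controllers for a nonholonomic mobile robot: experimental studies, arXiv:2602.19334.
\end{thebibliography}

\end{document}
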